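\documentclass[final,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newdefinition{definition}{Definition}
\newdefinition{example}{Example}
\newproof{proof}{Proof}
\numberwithin{equation}{section}
\newcommand{\T}{\mathbb{T}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sz}{\mathsf{e}}
\newcommand{\iw}{\mathrm{i}\omega}

\begin{document}

\begin{frontmatter}

\title{Strong Stability of Population States with a Density\\ in Kinked Games on the Circle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A rest point of the replicator dynamics with infinite support is never asymptotically stable in the variational norm. We show how much stability it can retain. Let the strategy space be a circle, and let the payoff be smooth except for a kink on the diagonal that penalizes similarity. Then every evolutionarily stable strategy with a smooth positive density is Lyapunov stable in the variational norm, against all perturbations, and attracts a dense $G_\delta$ set of states in that norm. The payoff need not be symmetric. If the game is also a potential game, the attracted states are exactly those with respect to which the equilibrium is absolutely continuous. In contrast, for real analytic payoffs on a circle or a compact interval, a strongly uninvadable state can be Lyapunov stable only if it is purely atomic.
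\end{abstract}

\end{frontmatter}

\section{Introduction}

In a game with finitely many strategies, an evolutionarily stable strategy (ESS) is asymptotically stable under the replicator dynamics (\cite{HS}). Models of competition for a resource or for a location have a continuum of strategies, and their equilibria often have a density. One would like to know whether such an equilibrium persists when a small fraction of the population changes its behaviour in an arbitrary way. This is the question of stability in the variational, or strong, norm.

The theory for continuous strategy spaces goes back to \cite{BP}, \cite{B90,B91} and \cite{OR1,OR2}. Its results on full strong neighbourhoods concern states with finite support. \cite{OR1} prove that an uninvadable monomorphic state is Lyapunov stable. \cite{VS} prove that a state with infinite support cannot be asymptotically stable, since a strategy that has been removed never returns. \cite{HRS} take up the converse problem and show, in particular, that a strongly unbeatable state with finite support is Lyapunov stable. They end with the problem of infinite support, for which they expect that the notion of stability must be weakened.

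The usual Lyapunov function is the relative entropy of the equilibrium with respect to the current state. For a non-atomic equilibrium it is infinite at some points of every strong neighbourhood. Accordingly, earlier work on densities either uses the weak topology or restricts the initial state. For weak convergence see \cite{OR1}, \cite{CHR} and, for competition equations, \cite{JR}. \cite{B90} obtains strong convergence from states of small relative entropy, under a definiteness condition in the variational norm. \cite{JW} study strong convergence for related gradient flows in inverse problems. \cite{BR} prove it for Gaussian competition on the circle, from continuous positive densities. \cite{M} reports numerical evidence of it for a selection equation with the kernel $e^{-|z-w|}$. We know of no earlier theorem that makes a non-atomic ESS Lyapunov stable in a full strong neighbourhood.

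In this article we prove such a theorem. We work on the circle, with payoffs that are smooth on either side of the diagonal and have a kink there of the same sign as $|z-w|$. Let $P^*$ be an ESS with a smooth positive density. Our main result (Theorem~\ref{main}) is that
\[
\sup_{t\ge0}\|Q(t)-P^*\|\le C\,\|Q(0)-P^*\|^{1/2}
\]
for every trajectory. The initial state may have atoms, and its support may be nowhere dense. Thus Lyapunov stability needs no weakening in these games. Strong attraction fails only on a meagre set. In potential games it fails only when a set of strategies used by $P^*$ is absent from the start (Theorem~\ref{basin}).

Evolutionary stability alone does not give these conclusions. For real analytic payoffs no ESS with a positive density is Lyapunov stable (Theorem~\ref{analytic}). Ecologists know a parallel distinction for the \emph{existence} of continuous equilibria. These are fragile under changes of the model when the kernel is analytic (\cite{GM}), and can be robust when it has a kink (\cite{BDO}, who question the realism of such kernels). Our results concern the dynamics of a fixed game.

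The proof replaces the entropy by an argument across scales. Its main ingredient is a local energy whose rate of change involves fitness only where the population is present. It is combined with an iteration of the kind used in elliptic regularity theory (\cite{G}) and a square function of the kind introduced by \cite{D}.

Section 2 fixes the notation and states the problem. Section 3 first derives the properties of kinked games that we need, and then proves the stability and instability theorems. Section 4 concludes. The Appendix, which uses no result of Section 3, proves two theorems on an abstract local equation.

\section{Preliminaries and Problem Description}

Let $S$ be a compact metric space and $u:S\times S\to\mathbb R$ a continuous payoff. The set $\Delta$ of population states consists of the Borel probability measures on $S$, with distance $\|P-Q\|=2\sup_B|P(B)-Q(B)|$. Put
\[
U\mu(z)=\int u(z,w)\,\mu(dw),\qquad E(P,Q)=\int UQ\,dP,
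\]
and $\sigma(z,Q)=UQ(z)-E(Q,Q)$. The replicator dynamics is $\dot Q=\sigma(\cdot,Q)\,Q$. It has unique solutions, which depend continuously on $Q(0)$ in the variational norm, and
\begin{equation}\label{expo}
Q(t)=\exp(h_t)\,Q(0),\qquad h_t=\int_0^t\sigma(\cdot,Q(t'))\,dt'
\end{equation}
(\cite{B91,OR1}). The state $Q(t)$ is also weakly continuous in $Q(0)$. Indeed, the functions $h$ are equicontinuous on $[0,T]\times S$, and along a weakly convergent sequence of initial states each of their limits gives a solution.

\begin{definition}
A state $P$ is an \emph{ESS} if for each $Q\ne P$ we have $E(P,R)>E(Q,R)$ for $R=(1-\eta)P+\eta Q$ and all small $\eta>0$. It is \emph{strongly uninvadable} if $E(P,R)>E(R,R)$ for all $R\ne P$ in a strong neighbourhood of $P$.
\end{definition}

\begin{definition}
A rest point $P$ is \emph{Lyapunov stable} if $\sup_t\|Q(t)-P\|\to0$ as $\|Q(0)-P\|\to0$. Its \emph{basin} is the set of $Q(0)$ for which $\|Q(t)-P\|\to0$. It is \emph{asymptotically stable} if it is Lyapunov stable and its basin is a strong neighbourhood of $P$.
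\end{definition}

By \eqref{expo}, every $Q$ in the basin of $P$ satisfies $P\ll Q$. This is the reason for the following result.

\begin{theorem}[\cite{VS}]
An asymptotically stable rest point has finite support.
\end{theorem}

For a state with a density, then, the most one can ask is Lyapunov stability together with the basin $\{Q:P\ll Q\}$. We study this problem for the following games on $S=\T=\mathbb R/\mathbb Z$.

\begin{definition}
A continuous payoff $u$ on $\T\times\T$ is \emph{kinked} if $(z,y)\mapsto u(z,z+y)$ is $C^\infty$ on $\T\times[0,1]$ and
\[
\kappa(z):=\partial_1u(z,z-)-\partial_1u(z,z+)>0\qquad\text{for all }z.
\]
The game is a \emph{potential game} if $u(z,w)$ is the sum of a symmetric function, a function of $z$ and a function of $w$.
\end{definition}

We identify a density with its measure. We write $A\lesssim B$ for $A\le CB$. In Section 3 the constant depends only on the game and its equilibrium. In the Appendix it is absolute.

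For a signed measure $\mu$ on an interval $I$, with primitive $N$, put
\[
[\mu]_I=\sup_{\text{intervals }I'\subset I}|\mu(I')|,\qquad
\|\mu\|_{-,I}=\min_{c\in\mathbb R}\|N-c\|_{L^2(I)}.
\]
The second is the norm dual to $H^1_0(I)$. On $\T$ we drop the subscript $I$, and we use $\|\cdot\|_-$ only for measures of mass zero. Their completion is a Hilbert space $\mathcal H$, and $\|P-Q\|_-$ metrizes weak convergence on $\Delta$. Integration by parts gives
\[
\|\mu\|_{-,I}\lesssim[\mu]_I,\qquad [\chi\mu]_I\lesssim\|\chi\|_{BV}[\mu]_I,\qquad
\|\chi\mu\|_{-,I}\lesssim\|\chi\|_{C^1}\|\mu\|_{-,I},
\]
and we use these bounds without comment.

Suppose that $\mu\ge-M\,dx$, that $\|\mu\|_{-,I}\le1$, and that $I'$ is a compact interval in the interior of $I$. Testing against trapezoids with ramps of width comparable to $\|\mu\|_{-,I}^{2/3}$ gives
\begin{equation}\label{interp}
[\mu]_{I'}\le C(M,I,I')\,\|\mu\|_{-,I}^{2/3}.
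\end{equation}
The same holds on $\T$. Finally, let $\rho$ be a smooth even probability density supported in $[-\epsilon,\epsilon]$. Then
\begin{equation}\label{moll}
[\mu-\rho*\mu]_I\le2\sup_{x\in I}|\mu|([x-\epsilon,x+\epsilon]).
\end{equation}

\section{Stability of Population States with a Density}

In Sections 3.1 and 3.2 the payoff $u$ is kinked, and $P^*$ is an ESS with a smooth positive density $q^*$. Along a trajectory we write $\nu=Q(t)-P^*$ and $\sigma=\sigma(\cdot,Q(t))$.

\subsection{Properties of Kinked Games}

\begin{lemma}\label{coercive}
The function $UP^*$ is constant. The operator $U$ is bounded from $\mathcal H$ to $H^1(\T)$, and there is $c>0$ with
\[
-\int U\mu\,d\mu\ge c\,\|\mu\|_-^2\qquad(\mu\in\mathcal H).
\]
\end{lemma}

\begin{proof}
An ESS is a Nash equilibrium, and $P^*$ has full support, so $UP^*$ is constant. The ESS condition now says that $\int U\mu\,d\mu<0$ for $\mu=Q-P^*\ne0$. By scaling, this holds for every bounded density $\mu\neq0$ of mass zero.

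Let $u_{12}$ be the mixed derivative of $u$ off the diagonal. For $\mu=N'$ we have $U\mu=-\int\partial_2u(\cdot,w)N(w)\,dw$, and hence
\[
(U\mu)'=\kappa N-\int u_{12}(\cdot,w)N(w)\,dw.
\]
This proves boundedness, and gives
\[
-\int U\mu\,d\mu=\int\kappa N^2-\iint u_{12}(z,w)N(z)N(w)\,dz\,dw.
\]
By density this form is nonnegative on $L^2(\T)$, and its second term is compact. If it were not coercive on functions of mean zero, it would vanish at some nonconstant $N$. Then $2\kappa(z)N(z)=\int(u_{12}(z,w)+u_{12}(w,z))N(w)\,dw$. This equation shows first that $N$ is bounded and then that it is Lipschitz. So $N'$ is a bounded density, which contradicts the first paragraph.
\qed
\end{proof}

\begin{example}\label{laplace}
Let $k(z)=\sum_{n\in\mathbb Z}e^{-\alpha|z+n|}$ with $\alpha>0$. Let $A$ be any smooth antisymmetric function on $\T\times\T$, and let $P^*$ have any smooth positive density. Put
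\[
u(z,w)=r(z)-k(z-w)+A(z,w),
\]
where the smooth function $r$ is chosen to make $UP^*$ constant. This payoff is kinked, with $\kappa=2\alpha$. The Fourier coefficients of $k$ are positive, so $P^*$ is an ESS. For $A=0$ the game is a potential game.
\end{example}

The kink allows us to rewrite the dynamics locally as a differential equation in the strategy variable. Let $J=[-4,4]$ and $J'=[-1,1]$. Dots denote derivatives in $t$, and primes on functions denote derivatives in $x$.

\begin{definition}\label{local}
A \emph{local system} on $[0,T)\times J$, where $T\le\infty$, consists of functions $f(t,x)>0$, $v(t,x)$, $p(t,x)$, $s(x)$ and $g(t)\ge0$ such that
\begin{equation}\label{system}
\dot f=svf,\qquad |v''-p(f-1)|\le g\,(f+1),
\end{equation}
and $\|s-1\|_{C^2},\|p-1\|_{C^2}\le1/10$. Here $f$ and $g$ are continuous, and $v,p,\dot p$ are continuous in $t$ with values in $C^2(J)$. We put
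\[
d(t)=\|f-1\|_{-,J},\qquad a(t)=\Big(\int_Jv^2f\Big)^{1/2},\qquad n(t)=[vf]_J+g.
\]
The \emph{size} $\sz$ of the system is given by $\sz^2=\sup_td^2+\int_0^T(a^2+g^2)\,dt$. The system is \emph{$\eta$-steady} if
\[
\sup_t\big([f-1]_J+\|p(t)-p(0)\|_{C^2}\big)+\Big(\int_0^T\|\dot p\|_{C^2}^2\,dt\Big)^{1/2}\le\eta.
\]
To \emph{zoom} by $\theta\le1$ is to evaluate all five functions at $(t/\theta^2,\theta x)$ and to divide $v$ by $\theta^2$. This preserves \eqref{system}.
\end{definition}

In the next lemma $\eta_2\le1/10$ is the absolute constant of Theorem~\ref{localstab} in the Appendix.

\begin{lemma}\label{charts}
There are $c>0$, a bounded operator $K:\mathcal H\to H^1(\T)$, and finitely many smooth charts $x$ from arcs of $\T$ onto $J$, whose parts $\{|x|<1/2\}$ cover $\T$, with the following property. Let $Q(t)$ have a continuous positive density $q$, and let $[\nu]\le c$ on $[0,T)$. Then there is $\tilde q(t,z)>0$ with
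\begin{equation}\label{qtilde}
\begin{gathered}
\|\tilde q-q^*\|_\infty\lesssim\|K\nu\|_\infty+\|U\nu\|_\infty,\\
\|\tilde q-q^*\|_{C^2}\lesssim[\nu],\qquad\|\partial_t\tilde q\|_{C^2}\lesssim[\dot\nu],
\end{gathered}
\end{equation}
such that in each chart, after a fixed linear change of time,
\[
f=q/\tilde q,\qquad v=c_0\,(\sigma-\partial_t\log\tilde q)/s,\qquad g=C[\dot\nu]
\]
define a local system. The constant $c_0>0$ and the smooth functions $s$ and $p/\tilde q$ do not depend on time or on the trajectory, and $\|s-1\|_{C^2}+\|p-1\|_{C^2}\le\eta_2/2$.
\end{lemma}

\begin{proof}
Let $j_i(z)=\partial_1^iu(z,z-)-\partial_1^iu(z,z+)$, so that $j_1=\kappa$. Define smooth functions $a_1,a_0$ by
\[
j_2+a_1j_1=0,\qquad j_3+a_1j_2+(a_1'+a_0)j_1=0,
\]
and put $L=\partial_z^2+a_1\partial_z+a_0$. Let $K$ be the integral operator whose kernel is $L_zu(z,w)$ off the diagonal. By the choice of $a_1$ and $a_0$, this kernel and its first $z$-derivative have no jump. Hence $K$ maps $\mathcal H$ to $H^1$, as in Lemma~\ref{coercive}. Also $\|K\mu\|_{C^2}\lesssim[\mu]$ for continuous densities $\mu$, because the first two $z$-derivatives of the kernel have uniformly bounded variation in $w$. Differentiating $U\mu$ twice gives $LU\mu=\kappa\mu+K\mu$.

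We have $\sigma=U\nu-\lambda$ with $\lambda=\int U\nu\,dQ$. Here $|\lambda|\le\|U\nu\|_\infty$ and $|\dot\lambda|\lesssim[\dot\nu]$. Therefore
\[
L\sigma=\kappa(q-\tilde q),\qquad\text{where }\ \tilde q=q^*-(K\nu-a_0\lambda)/\kappa,
\]
and \eqref{qtilde} holds.

Near a point $z_0$ choose $s>0$ with $Ls=0$ and $s(z_0)=1$. Choose an increasing coordinate $x$ with
\[
x_{zz}+(2s_z/s+a_1)x_z=0,\qquad x(z_0)=0,\qquad x_z(z_0)^2=\kappa(z_0)q^*(z_0).
\]
Then $L(sv)=sx_z^2\,v_{xx}$ for every $v$. With $c_0=1$ and $p=\kappa\tilde q/(sx_z^2)$ we obtain $\dot f=svf$ and
\[
v_{xx}=p(f-1)-(s^{-1}\partial_t\log\tilde q)_{xx}.
\]
The last term is $O([\dot\nu])$. When $\nu=0$, both $s$ and $p$ equal $1$ at $x=0$. A fixed zoom and a small $c$ therefore give the bounds on $s$ and $p$. Finitely many points $z_0$ suffice by compactness.
\qed
\end{proof}

\subsection{Stability of $P^*$}

We begin with an estimate in the weak norm. It also shows that the variance of fitness is integrable in time, whether or not the game has a potential.

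\begin{lemma}\label{weak}
Let $Q(0)$ have a continuous positive density, and put
\[
X(T)^2=\sup_{t\le T}\|\nu\|_-^2+\int_0^T\!\!\int\sigma^2\,dQ\,dt.
\]
If $\|\nu(0)\|_-$ is small enough, then $X(T)\lesssim\|\nu(0)\|_-$ for all $T$.
\end{lemma}

\begin{proof}
Write $\delta=\|\nu(0)\|_-$. The function $X$ is continuous and $X(0)=\delta$. So it suffices to prove $X\lesssim\delta$ on the assumption that $X=X(T)$ is below a small fixed constant.

By \eqref{interp}, $[\nu]\lesssim X^{2/3}$. Also $[\dot\nu]^2\le\int\sigma^2dQ$. The local systems of Lemma~\ref{charts} are therefore $CX^{2/3}$-steady, with $\sz\lesssim X$, $d\lesssim\|\nu\|_-$ and $n\lesssim[\dot\nu]$. Apply Theorem~\ref{energy} in each chart and add the results. Since $\nu=\tilde q(f-1)+\tilde q-q^*$, we get
\begin{equation}\label{X1}
X^2\lesssim\delta^2+X^{8/3}+\int_0^T[\dot\nu]^2dt+\sup_{t\le T}\big(\|K\nu\|_\infty+\|U\nu\|_\infty\big)^2.
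\end{equation}
We bound the last two terms by means of the linearized dynamics.

Put $B\mu=(U\mu-\int U\mu\,dP^*)\,q^*$. By Lemma~\ref{coercive}, $B$ maps $\mathcal H$ boundedly and injectively into the $H^1$ functions of mean zero. Lemma~\ref{split} provides a function $w$ in each chart. Patching the functions $sw/c_0$ with a partition of unity gives $\sigma=\sigma_1+\sigma_2$, where
\[
\|\sigma_1\|_{C^1}\lesssim[\dot\nu],\qquad\|\sigma_2\|_{H^1}\lesssim\|\nu\|_-,\qquad\|\dot\sigma_2\|_{H^1}\lesssim[\dot\nu].
\]
Let $r_i=\sigma_i\nu-(\int\sigma_i\,d\nu)P^*$. The dynamics reads $\dot\nu=B\nu+r_1+r_2$, and
\[
[r_1]+[\dot r_2]\lesssim X^{2/3}[\dot\nu],\qquad[r_2]\lesssim X^{2/3}\|\nu\|_-.
\]
The function $\psi=B(B\nu+r_2)=B(\dot\nu-r_1)$ satisfies $\dot\psi=B\psi+B(Br_1+\dot r_2)$ and $\|\psi(0)\|_{L^2}\lesssim\delta$. By Lemma~\ref{coercive},
\begin{align*}
\frac12\frac d{dt}\int\frac{\psi^2}{q^*}&=\int\psi\,U\psi+\int\psi\,U(Br_1+\dot r_2)\\
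&\le-c\|\psi\|_-^2+CX^{2/3}[\dot\nu]\,\|\psi\|_-.
\end{align*}
Integrating, and using both expressions for $\psi$, we find
\begin{equation}\label{X2}
\sup_{t\le T}\|B^2\nu\|_-^2+\int_0^T\|B\dot\nu\|_-^2\,dt\lesssim\delta^2+X^{10/3}.
\end{equation}

The operators $K$ and $U$ are compact from $\mathcal H$ to $C(\T)$, and the measures of mass zero embed compactly in $\mathcal H$. As $B$ is injective, the compactness argument of Ehrling's lemma gives, for each $\epsilon>0$,
\begin{align*}
\|K\nu\|_\infty+\|U\nu\|_\infty&\le\epsilon\|\nu\|_-+C_\epsilon\|B^2\nu\|_-,\\
\|\dot\nu\|_-&\le\epsilon\|\dot\nu\|_{L^1}+C_\epsilon\|B\dot\nu\|_-.
\end{align*}
By \eqref{moll} and the Cauchy--Schwarz inequality, also
\[
[\dot\nu]^2\le C(\epsilon+[\nu])\int\sigma^2dQ+C_\epsilon\|\dot\nu\|_-^2.
\]
We use the bound for $\|\dot\nu\|_-$ here with a much smaller value of $\epsilon$. Then \eqref{X1} and \eqref{X2} yield
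\[
X^2\le C\epsilon X^2+C_\epsilon(\delta^2+X^{8/3}).
\]
Fix $\epsilon$ with $C\epsilon\le1/4$. If $C_\epsilon X^{2/3}\le1/4$, then $X\lesssim\delta$.
\qed
\end{proof}

\begin{theorem}\label{main}
Let $u$ be a kinked payoff on the circle, and let $P^*$ be an ESS with a smooth positive density. There is $C$ such that, for every $Q(0)\in\Delta$,
\[
\sup_{t\ge0}\|Q(t)-P^*\|\le C\,\|Q(0)-P^*\|^{1/2}.
\]
In particular, $P^*$ is Lyapunov stable.
\end{theorem}

\begin{proof}
We may assume that $\delta=\|Q(0)-P^*\|$ is small. Suppose first that $Q(0)$ has a continuous positive density. By Lemma~\ref{weak}, the local systems of Lemma~\ref{charts} exist for all time. Their size, $(\int\|\dot p\|_{C^2}^2dt)^{1/2}$ and $\int_J|f(0)-1|$ are all $O(\delta)$. Theorem~\ref{localstab} gives
\[
\int_{-1/2}^{1/2}(1-f(t,x))_+\,dx\lesssim\delta^{1/2}
\]
in each chart and at each time. Since $q=f\tilde q$ and $\|\tilde q-q^*\|_\infty\lesssim\delta$, it follows that
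\[
\|Q(t)-P^*\|=2\int(q^*-q)_+\lesssim\delta^{1/2}.
\]

For general $Q(0)$, convolve with the heat kernel. The resulting states have smooth positive densities, converge weakly to $Q(0)$, and lie within $\delta+o(1)$ of $P^*$. Their images at time $t$ converge weakly to $Q(t)$. The estimate passes to the limit because the norm is weakly lower semicontinuous.
\qed
\end{proof}

We turn to attraction. Write $\KL(P|Q)=\int\log(dP/dQ)\,dP$ if $P\ll Q$, and $\KL(P|Q)=\infty$ otherwise. The proof below starts from the entropy identity of \cite{B91}. Its last part is the contraction property of convex gradient flows (\cite{Br}), written in the present variables.

\begin{theorem}\label{basin}
Under the assumptions of Theorem~\ref{main}, the basin of $P^*$ is a dense $G_\delta$ subset of $\Delta$ in the variational norm. It contains every $Q$ with $\KL(P^*|Q)<\infty$. If the game is also a potential game, the basin equals $\{Q\in\Delta:P^*\ll Q\}$.
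\end{theorem}

\begin{proof}
Let $\KL(P^*|Q(0))<\infty$. By \eqref{expo},
\[
\KL(P^*|Q(t))=\KL(P^*|Q(0))-\int h_t\,dP^*.
\]
Since $\int\sigma\,dP^*=-\int U\nu\,d\nu\ge c\|\nu\|_-^2$, the left side is nonincreasing and $\int_0^\infty\|\nu\|_-^2dt<\infty$. Choose $t_k\to\infty$ with $t_k\|\nu(t_k)\|_-^2\to0$. As $\int h_t\,dQ(t)=\KL(Q(t)|Q(0))$, we have
\[
\KL(P^*|Q(t))=\KL(P^*|Q(0))-\KL(Q(t)|Q(0))+\int h_t\,d\nu(t).
\]
The last term is at most $C\|\nu(t)\|_-\int_0^t\|\nu\|_-$, which tends to zero along $t_k$. Moreover $Q(t_k)\to P^*$ weakly, and $\KL(\cdot|Q(0))$ is weakly lower semicontinuous. Hence $\KL(P^*|Q(t))\to0$. By Pinsker's inequality, $Q(0)$ lies in the basin.

The basin thus contains $(1-\epsilon)Q+\epsilon P^*$ for all $Q\in\Delta$ and $0<\epsilon\le1$, so it is dense. By Theorem~\ref{main} it equals
\begin{equation}\label{gdelta}
\bigcap_{k\ge1}\ \bigcup_{t\ge0}\ \{Q(0):\|Q(t)-P^*\|<1/k\},
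\end{equation}
which is a $G_\delta$ set.

In a potential game, $\langle\mu,\mu'\rangle=-\int U\mu\,d\mu'$ is an equivalent inner product on $\mathcal H$. Let $P^*\ll Q(0)$ and $\epsilon>0$. By approximating $dP^*/dQ(0)$ in $L^1(Q(0))$, we find a smooth $\chi$ such that $R(0)=\exp(\chi)Q(0)$ lies in $\Delta$ and within $\epsilon$ of $P^*$. Let $R(t)$ be its trajectory. By the Riesz theorem, there is $\mu_0\in\mathcal H$ for which $U\mu_0-\chi$ is constant. Put $\mu_t=\mu_0+\int_0^t(R-Q)$. By \eqref{expo}, $\log(dR(t)/dQ(t))$ differs from $U\mu_t$ by a constant. Therefore
\[
\frac12\frac d{dt}\langle\mu_t,\mu_t\rangle=-\KL(R|Q)-\KL(Q|R)\le-\|R-Q\|^2.
\]
It follows that $\inf_t\|R(t)-Q(t)\|=0$. Theorem~\ref{main}, applied to $R$, now gives $\inf_t\|Q(t)-P^*\|\le C\epsilon^{1/2}$. Since $\epsilon$ is arbitrary, $Q(0)$ belongs to \eqref{gdelta}. The reverse inclusion follows from \eqref{expo}.
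\qed
\end{proof}

\subsection{Instability for Analytic Payoffs}

The next proof uses the fact that a nonzero analytic function has isolated zeros, as in \cite{GM}. For the Gaussian kernel, \citet[Theorem 1.7]{BR} show that a state without full support converges weakly to a finitely supported one.

\begin{theorem}\label{analytic}
Let $S$ be the circle or a compact interval, and let $u$ be real analytic on $S\times S$. A strongly uninvadable rest point $P$ that is Lyapunov stable is purely atomic.
\end{theorem}

\begin{proof}
Suppose that the non-atomic part of $P$ has mass $\alpha>0$. Take $\epsilon<\alpha$ such that $E(P,R)>E(R,R)$ whenever $0<\|R-P\|\le\epsilon$. There are open intervals $I$ with $P(I)>0$ arbitrarily small. Let $Q(0)$ be $P$ conditioned on $S\setminus I$. By stability we can choose $I$ so that $\|Q(t)-P\|\le\epsilon$ for all $t$.

Along some $t_k\to\infty$, the time averages of $Q$ converge weakly to a state $R$, and those of $E(Q,Q)$ converge to a number $c$. Then $h_{t_k}/t_k\to\psi:=UR-c$ uniformly. We have $R(I)=0$ and $\|R-P\|\le\epsilon$, so $E(P,R)>E(R,R)$. Hence the analytic function $\psi$ is not constant, and its zero set $Z$ is finite.

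Since $Q(t)$ has mass one, $\psi\le0$ on the support of $Q(0)$. Thus $dQ(t_k)/dP\to0$ at $P$-almost every point outside $Z$. By Fatou's lemma,
\[
\liminf_k\|Q(t_k)-P\|\ge2P(S\setminus Z)\ge2\alpha>\epsilon,
\]
a contradiction.
\qed
\end{proof}

\begin{example}
An ESS with full support is strongly uninvadable, by the first paragraph of the proof of Lemma~\ref{coercive}. Replace $e^{-\alpha|z+n|}$ by $e^{-\alpha(z+n)^2}$ in Example~\ref{laplace}, and adjust $r$. The Fourier coefficients are still positive, so the same $P^*$ is still an ESS. It is Lyapunov stable in the first game and is not Lyapunov stable in the second.
\end{example}

\section{Conclusions}

In kinked games on the circle, an ESS with a smooth positive density is Lyapunov stable in the variational norm and attracts a residual set of states. In the potential case its basin is the largest that the replicator dynamics permits. For analytic payoffs such an ESS is unstable. Beyond finite support, therefore, strong stability depends on the regularity of the payoff as well as on uninvadability.

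We have not determined the exact basin in games without a potential. Theorems~\ref{main} and~\ref{basin} also do not cover strategy spaces with a boundary or of higher dimension, or payoffs with a jump such as that of the war of attrition.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We now study the local systems of Definition~\ref{local}. We abbreviate $\|\dot p\|_{C^2}$ to $\|\dot p\|$.

Where the population is absent, $v$ need not decay in time. The first lemma separates this persistent part of $v$ from the rest.

\begin{lemma}\label{split}
Consider an $\eta$-steady local system with $\eta$ small. At each time there is a unique $w$ on $J$ with
\[
w''=p(f-1),\qquad\int_Jwf=\int_Jxwf=0.
\]
It satisfies
\[
\|w\|_{C^1}\lesssim\eta,\quad\|w\|_{H^1}\lesssim d,\quad\|v-w\|_{C^1}\lesssim n\lesssim a+g,\quad\|\dot w\|_{H^1}\lesssim n+\|\dot p\|d.
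\]
\end{lemma}

\begin{proof}
Since $[f-1]_J\le\eta$, the Gram matrix of $1,x$ in $L^2(f\,dx)$ is uniformly invertible. So a function is determined by its second derivative and its two moments against $f$, and is bounded in terms of them. For $w$, use $[w'']_J\lesssim\eta$ and $\|w''\|_{-,J}\lesssim d$. The second derivative of $v-w$ is $O(g)$ in $L^1$, and its moments are $O([vf]_J)$. Finally $\dot w''=psvf+\dot p(f-1)$, and $\int x^i\dot wf=-\int x^iwsvf=O([vf]_J)$ for $i=0,1$.
\qed
\end{proof}

\begin{theorem}\label{energy}
For small $\eta$, every $\eta$-steady local system satisfies
\[
\sup_t\|f-1\|_{-,J'}^2+\int_0^T\!\!\int_{J'}v^2f\,dx\,dt\ \lesssim\ d(0)^2+\int_0^Tn^2\,dt+\eta\,\sz^2.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the energy.} Put $W=w'$, $\Pi(x)=\int_0^xp$ and $F=\Pi+W$. Then $F'=pf$ and $|W|\lesssim\eta$. Let
\[
m(x,y)=\int_0^1\Pi(x+\tau(y-x))\,d\tau
\]
be the mean of $\Pi$ between $x$ and $y$. Its partial derivatives $m_x,m_y$ are $C^2$ and lie in $[1/4,1]$. Their product is symmetric in $(x,y)$, and $m-\Pi(x)=(y-x)m_x$. For $|x|\le5/2$ define $x^*$ by $m(x,x^*)=F(x)$. Then $x^*-x=W/m_x(x,x^*)$.

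Fix a smooth $\zeta:\mathbb R\to[0,1]$, equal to $1$ on $[-3/2,3/2]$ and supported in $[-2,2]$. Let $\varphi(x,y)$ be the function $\zeta(m)^2m_xm_y$ at time $0$. Define
\[
\mathcal E(t)=\int_{-5/2}^{5/2}\int_x^{x^*}(y-x)\,\varphi(x,y)\,dy\,dx.
\]
The inner integral is nonnegative and $O(W^2)$, and on $J'$ it is comparable to $W^2$. Hence
\begin{equation}\label{Ebounds}
\|f-1\|_{-,J'}^2\lesssim\mathcal E\lesssim d^2.
\end{equation}
From now on, integrals in $x$ are over $[-5/2,5/2]$ unless indicated. Differentiating $m(x,x^*)=F$ in time gives
\begin{equation}\label{Edot}
\dot{\mathcal E}=\int G(x,x^*)\big(\dot F-\dot m(x,x^*)\big)W\,dx,\qquad G=\frac{\varphi}{m_xm_y}.
\end{equation}
The function $G$ is symmetric. By steadiness, $\|G-\zeta(m)^2\|_{C^2}\lesssim\eta$.

\emph{Step 2: an integration by parts.} For $|\ell|\le3$ let $\xi=\Pi^{-1}(\ell)$ and $D(\ell,x)=\int_\xi^x(\Pi-\ell)$. Then $D=r^2$ with $r=(x-\xi)\,m_x(\xi,x)^{1/2}$. The function $r$ is $C^2$, and $\partial_xr$ is bounded below. So $x=\Xi(\ell,r)$ for $|r|\le1/10$, with $\Xi$ bounded in $C^2$. The points $\Xi(\ell,r)$ and $\Xi(\ell,-r)$ have the same value of $D$, so the mean of $\Pi$ between them is $\ell$.

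For a symmetric $C^2$ function $\Gamma(x,y)$ and $0\le h\le1/100$, put
\[
\Gamma^\sharp(\ell,h)=\Gamma\big(\Xi(\ell,\sqrt h),\Xi(\ell,-\sqrt h)\big),\qquad
\Gamma^\sharp(\ell,-h)=2\Gamma^\sharp(\ell,0)-\Gamma^\sharp(\ell,h).
\]
An even $C^2$ function of $r$ is a $C^1$ function of $r^2$. Therefore $\|\Gamma^\sharp\|_{C^1}\lesssim\|\Gamma\|_{C^2}$.

We need slightly more for $M=(\dot m)^\sharp$. Implicit differentiation gives $\partial_\ell\Xi=1/\bar p(\xi,\Xi)$, where $\bar p$ is the mean of $p$ between its two arguments. Hence $\partial_\ell M=\Gamma^\sharp$ for
\[
\Gamma(x,y)=\frac{\dot m_x}{\bar p(\xi,x)}+\frac{\dot m_y}{\bar p(\xi,y)},\qquad\xi=\Pi^{-1}(m(x,y)).
\]
This $\Gamma$ is symmetric, has $C^2$ norm $O(\|\dot p\|)$, and equals $b:=\dot p/p$ on the diagonal. Consequently
\begin{equation}\label{Mbounds}
|M-\dot\Pi(\xi)|+|\partial_\ell M-b(\xi)|\lesssim\|\dot p\|\,|h|,\qquad|\partial_hM|\lesssim\|\dot p\|.
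\end{equation}

Now take $\ell=F(x)$, and let $H(x)=D(F(x),x)$. Then $\Gamma(x,x^*)=\Gamma^\sharp(F,H)$ for every symmetric $\Gamma$, and
\[
|\xi-x|\lesssim|W|,\qquad 0\le H\lesssim W^2,\qquad H'=-W+(\xi-x)F'.
\]
Let $\Theta(x,h)$ be $C^1$ and vanish at $x=\pm5/2$. The derivative of $\int_H^{H+w}\Theta\,dh$ in $x$ has integral zero. This gives
\begin{equation}\label{parts}
\int\Theta(x,H)\,W\,dx=-\int\!\int_H^{H+w}\mathcal L\Theta\,dh\,dx,\qquad
\mathcal L=\partial_x+(\xi-x)F'\partial_h.
\end{equation}
In our applications $\mathcal L\Theta$ carries a factor $f$, so the right side sees $w$ only where the population is present.

\emph{Step 3: the estimates.} Write $\dot F=Z+Z_1$ with
\[
Z_1=\dot\Pi+bW-\int_0^xb'W.
\]
Then $Z_1'=bF'$ and $Z'=psvf$. By Lemma~\ref{split}, $\|Z\|_{L^2}\lesssim n+\|\dot p\|d$. The oscillation of $Z$ is $O(n)$, so the same bound holds for $\|Z\|_\infty$. Split \eqref{Edot} into
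\begin{align*}
I_0&=\int\zeta(F)^2ZW,\\
I_1&=\int\big(G^\sharp(F,H)-\zeta(F)^2\big)ZW,\\
I_2&=\int G^\sharp(F,H)\big(Z_1-M(F,H)\big)W.
\end{align*}
For small $\eta$, both $\zeta(F)$ and $G^\sharp(F,\cdot)$ vanish at $x=\pm5/2$.

An ordinary integration by parts and the bound $|w-v|\lesssim n$ give
\begin{align*}
I_0&=-\int w\,\big(\zeta(F)^2sv+2\zeta(F)\zeta'(F)Z\big)\,pf\\
&\le-\frac12\int\zeta(F)^2v^2f+C(n^2+\|\dot p\|^2d^2).
\end{align*}

For $I_1$, apply \eqref{parts} to $\Theta=(G-\zeta(m)^2)^\sharp(F,h)\,Z$. Here $|\mathcal L\Theta|\lesssim\eta(|Z|+|v|)f$. Since $\int w^2f\lesssim(a+g)^2$,
\[
|I_1|\lesssim\eta\,(a+g)(a+g+\|\dot p\|d).
\]

For $I_2$, take $\Theta=G^\sharp(F,h)(Z_1-M(F,h))$. We have $|\mathcal L\,G^\sharp(F,h)|\lesssim f$ and
\[
\mathcal L\big(Z_1-M(F,h)\big)=F'\,\big(b(x)-\partial_\ell M-(\xi-x)\partial_hM\big).
\]
In the range of integration, $|h|\lesssim|W|+d$. So \eqref{Mbounds} and the definition of $Z_1$ give $|\mathcal L\Theta|\lesssim\|\dot p\|(|W|+d)f$. Let $\chi\ge0$ be a cutoff supported in $J$ and equal to $1$ on $[-5/2,5/2]$. Since $pf=p+W'$,
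\[
\int_J\chi W^2pf=\int_J\chi W^2p-\frac13\int_J\chi'W^3\lesssim d^2.
\]
The Cauchy--Schwarz inequality now gives $|I_2|\lesssim\|\dot p\|(a+g)\,d$.

The time integrals of $|I_1|$, $|I_2|$ and $\|\dot p\|^2d^2$ are all $O(\eta\sz^2)$. Since $\zeta(F)=1$ on $J'$, the theorem follows from \eqref{Ebounds}.
\qed
\end{proof}

From here on $T=\infty$. Call a local system \emph{$\eta$-flat} if $s(0)=p(t,0)=1$ for all $t$ and
\[
\|s'\|_{C^1}+\sup_t\|p'\|_{C^1}+\Big(\int_0^\infty\|\dot p'\|_{C^1}^2\,dt\Big)^{1/2}\le\eta.
\]
Zooming preserves this property. The next lemma shows that, once a suitable factor is removed from $f$, zooming also halves the size, up to a term that involves only initial values.

\begin{lemma}\label{decay}
There are $\vartheta\in(0,1)$ and $\eta_1>0$ with the following property. Consider an $\eta_1$-flat system of size $\sz\le\eta_1$, and let $|\beta|\le\eta_1$. Then there is $\gamma(t,x)$, affine in $x$, with
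\[
\gamma(0,\cdot)=\beta,\qquad\sup_t\|\gamma\|_{C^1(J)}\lesssim\sz+|\beta|,
\]
such that $\exp(-\gamma)f$, zoomed by $\vartheta$, is the density of an $\eta_1$-flat system of size at most $\sz/2+C(d(0)+|\beta|)$.
\end{lemma}

\begin{proof}
First zoom by $1/2$. This multiplies $\sz$ and $d(0)$ by at most a constant. By \eqref{interp} the system is now $\tau$-steady with $\tau=C\eta_1^{2/3}$, and $\|s-1\|_{C^2},\|p-1\|_{C^2}\le\tau$.

Let $\theta\le1/4$. In this proof, $C$ and the constants in $\lesssim$ are independent of $\theta$, while $C_\theta$ may depend on it. We choose $\eta_1$ after $\theta$, so $C_\theta\tau^{1/2}$ is as small as we wish. The letter $\mathcal R$ stands for any quantity bounded by $C_\theta(\tau^{1/2}\sz+d(0)+|\beta|)$.

\emph{Step 1: a linear equation.} Let $\rho$ be a mollifier as in \eqref{moll}, with $\epsilon=\theta^5$. On $I=[-3,3]$ put
\[
V=\rho*(vf),\qquad N=\rho*(p(f-1))+\rho''*(w(f-1)).
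\]
Then $V''=N+F_1$ and $\dot N=V+F_2$, where
\begin{align*}
F_1&=\rho*(v''-p(f-1))+\rho''*((v-w)(f-1)),\\
F_2&=\rho*\big((ps-1)vf+\dot p(f-1)\big)+\rho''*\big(\dot w(f-1)+wsvf\big).
\end{align*}
We have $\rho*f\le2$, and hence $V^2\le2\rho*(v^2f)$. Together with Lemma~\ref{split}, this gives the following bounds in $L^2([0,\infty)\times I)$:
\[
\|V\|+\|F_1\|\lesssim\sz,\qquad\|F_2\|\le C_\theta\tau\sz.
\]
Also $N$ is bounded, and $|N(0)|\le C_\theta d(0)$.

Extend these functions by zero to $t<0$ and take Fourier transforms in time. For almost every $\omega$,
\[
\iw\widehat V''-\widehat V=\Phi:=\iw\widehat F_1+\widehat F_2+N(0).
\]
With norms now in $L^2(I)$, put $A(\omega)=\|\widehat V\|+\|\widehat F_1\|$ and $B(\omega)=\|\widehat F_2\|+\|N(0)\|$. For a real cutoff $\chi$ supported in $I$,
\[
\iw\|\chi\widehat V'\|^2+\|\chi\widehat V\|^2=-2\iw\int\chi\chi'\widehat V'\,\overline{\widehat V}-\int\chi^2\Phi\,\overline{\widehat V}.
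\]
One term on the left is imaginary and the other is real. Hence $\|\chi\widehat V\|\lesssim|\omega|^{1/2}\|\chi'\widehat V\|+\|\Phi\|$. For $|\omega|\le1$ we use this with two nested cutoffs, and obtain the first of the bounds
\begin{equation}\label{interior}
\|\widehat V\|_{L^2(J')}\lesssim|\omega|A+B,\qquad\|\widehat V''\|_{L^2(J')}\lesssim A+B/|\omega|.
\end{equation}
For $|\omega|\ge1$ the first bound is trivial. The second follows from the first and the equation.

\emph{Step 2: the factor.} Let $\Lambda$ be the orthogonal projection of $L^2(\theta J)$ onto the affine functions. Define $\gamma$ by
\[
\dot\gamma=\Lambda V-\theta^2\gamma,\qquad\gamma(0)=\beta.
\]
Then $\sup_t\|\gamma\|_{C^1(J)}$ and $(\int\|\dot\gamma\|_{C^1(J)}^2dt)^{1/2}$ are at most $C_\theta(\sz+|\beta|)$. We have $\widehat\gamma=(\Lambda\widehat V+\beta)/(\iw+\theta^2)$. In $L^2(\theta J)$, the function $\widehat V-\Lambda\widehat V$ is bounded both by $\|\widehat V\|$ and by $C\theta^2\|\widehat V''\|$. So \eqref{interior} gives, in that space,
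\[
\|\widehat\gamma\|+\theta^{-2}\|\widehat V-\Lambda\widehat V\|\lesssim A+\frac{B+|\beta|}{|\iw+\theta^2|}.
\]
By Plancherel's theorem we obtain, in $L^2([0,\infty)\times\theta J)$,
\begin{equation}\label{gamma}
\|\gamma\|\le C\sz+\mathcal R,\qquad\|V-\dot\gamma\|\le C\theta^2\sz+\mathcal R.
\end{equation}

\emph{Step 3: the new system.} Put $\tilde f=\exp(-\gamma)f$ and $\tilde v=v-\dot\gamma/s$. They satisfy \eqref{system} on $\theta J$, with the same $s,p$ and with
\[
\tilde g=C\big(g+\|\gamma\|_{L^\infty(\theta J)}+\tau\|\dot\gamma\|_{C^1}\big).
\]
Since $\gamma$ is affine, \eqref{gamma} gives $\|\tilde g\|_{L^2(dt)}\le C\theta^{-1/2}\sz+\mathcal R$. Next,
\[
\exp(\gamma)\,\tilde v\tilde f=(vf-V)+(V-\dot\gamma)+\dot\gamma\,(1-f/s).
\]
Using \eqref{moll} for the first term, we get
\[
[\tilde v\tilde f]_{\theta J}\lesssim(\theta^5+\tau)^{1/2}a+\theta^{1/2}\|V-\dot\gamma\|_{L^2(\theta J)}+\tau\|\dot\gamma\|_{C^1}.
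\]
The $L^2(dt)$ norm of the right side is at most $C\theta^{5/2}\sz+\mathcal R$.

Now zoom by $\theta$. This multiplies the $L^2(dt)$ norm of $\tilde g$ by $\theta$, and that of $[\tilde v\tilde f]$ by $\theta^{-2}$. So the function $n$ of the new system has $L^2(dt)$ norm at most $C\theta^{1/2}\sz+\mathcal R$. The new system is $C_\theta\tau$-steady. Its size is at most $C_\theta(\sz+|\beta|)$, and its value of $d(0)$ is at most $\mathcal R$. Apply Theorem~\ref{energy} and zoom by a further $1/4$. The result is a system of size at most $C\theta^{1/2}\sz+\mathcal R$. Choose $\theta$ small and then $\eta_1$ small, and put $\vartheta=\theta/8$.
\qed
\end{proof}

\begin{theorem}\label{localstab}
There is $\eta_2\in(0,1/10]$ with the following property. Let a local system on $[0,\infty)\times J$ satisfy
\[
\|s-1\|_{C^2}+\sup_t\|p-1\|_{C^2}+\Big(\int_0^\infty\|\dot p\|^2dt\Big)^{1/2}\le\eta_2,
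\]
and let $\sz\le\delta$ and $\int_J|f(0)-1|\le\delta$. Then, for every $t$,
\[
\int_{-1/2}^{1/2}(1-f(t,x))_+\,dx\lesssim\delta^{1/2}.
\]
\end{theorem}

\begin{proof}
We may assume that $\delta$ is small. Put $r_j=\vartheta^j/2$. For $x\in J'$ write $\|\phi\|_{x,j}=\|\phi(x+r_j\,\cdot)\|_{-,J}$.

\emph{Step 1: the initial state.} Take the Calder\'on--Zygmund decomposition at height $1/4$ (\cite{St}):
\[
(f(0)-1)1_J=k+\sum_Ib_I.
\]
Here $|k|\le1/2$ and $\int k^2\le\delta$. The intervals $I$ are disjoint, with $\sum|I|\le4\delta$. Each $b_I$ is supported in $I$, with $\int b_I=0$ and $\int|b_I|\le|I|$. Let $k_j(x)$ be the mean of $k$ on $x+r_jJ$. Put $\alpha_0=1$, $\alpha_j=1+k_j(x)$ for $j\ge1$, and
\[
d_j(x)=\|f(0)/\alpha_j-1\|_{x,j}.
\]

If $k$ is replaced by a Fourier mode of frequency $\omega$, then $\|k-k_j(x)\|_{x,j}$ is at most $C\min(r_j|\omega|,1/(r_j|\omega|))$. Plancherel's theorem therefore gives
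\[
\int\sum_j\|k-k_j(x)\|_{x,j}^2\,dx\lesssim\int k^2\le\delta.
\]
The primitive of $\sum b_I$ vanishes outside the intervals $I$, and has modulus at most $|I|$ on $I$. Hence
\[
\sum_j\Big\|\sum_Ib_I\Big\|_{x,j}^2\le\sum_I|I|^3\sum_{j:\,4r_j\ge\operatorname{dist}(x,I)}r_j^{-3}
\lesssim\sum_I\frac{|I|^3}{\operatorname{dist}(x,I)^3}.
\]
Outside the tripled intervals $3I$, the last sum has integral $O(\delta)$. Also $d_0\lesssim\delta$. Given a small absolute constant $c_1$, Chebyshev's inequality now provides $\Omega\subset J'$ with
\begin{equation}\label{good}
|J'\setminus\Omega|\lesssim\delta,\qquad\sum_jd_j^2\le c_1\ \text{ on }\Omega,\qquad\int_\Omega\sum_jd_j^2\lesssim\delta.
\end{equation}

\emph{Step 2: iteration.} Fix $x\in\Omega$. Move the origin to $x$ and zoom by $1/2$. Divide $v,p,g$ by $p(t,0)$, divide $s$ by $s(0)$, and use $\int s(0)p(t,0)\,dt$ as the new time. For small $\eta_2$ this gives an $\eta_1$-flat system of size $\sz_0\lesssim\delta$.

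Put $\beta_j=\log(\alpha_{j+1}/\alpha_j)$. Comparing $\alpha_j$ and $\alpha_{j+1}$ with $f(0)$ on $x+r_{j+1}J$ shows that $|\beta_j|\lesssim d_j+d_{j+1}$. Apply Lemma~\ref{decay} repeatedly, with $\beta=\beta_j$ at step $j$. The $j$th system has initial density $f(0,x+r_j\,\cdot)/\alpha_j$, and the sizes satisfy
\[
\sz_{j+1}\le\sz_j/2+C(d_j+d_{j+1}).
\]
If $c_1$ and $\delta$ are small, the hypotheses of the lemma hold at every step.

Fix $t$. At the corresponding time, the $j$th density is $f(t,x+r_j\,\cdot)$ times the exponential of an affine function. The slope of that function is at most $C\sum_{i<j}\vartheta^{j-i}(\sz_i+|\beta_i|)$. Hence there are constants $\lambda_j>0$ such that
\[
o_j:=\|f(t)/\lambda_j-1\|_{x,j}\lesssim\sum_{i\le j}\vartheta^{j-i}(\sz_i+|\beta_i|).
\]
Summing the geometric series, we get
\begin{equation}\label{square}
\sum_jo_j^2\lesssim\delta^2+\sum_jd_j^2\qquad\text{on }\Omega.
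\end{equation}

\emph{Step 3: return to the density.} For $h\in[0,1]$ and $i\ge1$, let $I_i(x)$ be the interval of the grid $h+2^{-i}\mathbb Z$ that contains $x$. Let $M_i(x)$ be the mean of $f(t)$ on it. Then
\[
M_{i+1}=M_i(1+\varepsilon_iD_i),
\]
where $D_i\ge0$ is constant on $I_i(x)$, and $\varepsilon_i$ takes the values $1$ and $-1$ on its two halves.

Let $x\in\Omega$, and let $j$ be the largest index with $r_j\ge2^{-i}$. Since $o_j$ is small, \eqref{interp} gives $M_i\ge\lambda_j/2$. So $D_i$ is at most $2^{i+1}$ times the modulus of the second difference of a primitive of $f(t)/\lambda_j-1$, taken at the ends and the midpoint of $I_i(x)$. As $h$ varies, each of these three points is uniformly distributed on an interval of length $2^{-i}$ inside $x+r_jJ'$. Therefore $\int_0^1D_i^2\,dh\lesssim o_j^2$. Each $j$ occurs for a bounded number of $i$. By \eqref{good} and \eqref{square}, we can choose $h$ so that
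\[
\int_{J'}\min\Big(1,\sum_iD_i^2\Big)dx\lesssim\delta.
\]

Work on the union of the intervals $I_1$ that meet $[-1/2,1/2]$, which lies in $J'$. Let $i^*(x)$ be the first $i$ with $D_1^2+\dots+D_i^2>1/4$. The set $\{i^*<\infty\}$ has measure $O(\delta)$. The series $Y=\sum_{i<i^*}\varepsilon_iD_i$ is a sum of martingale differences, so
\[
\int Y^2=\int\sum_{i<i^*}D_i^2\lesssim\delta.
\]
Since $M_i\to f(t,\cdot)$, almost everywhere on $\{i^*=\infty\}$ we have
\[
|\log f(t,\cdot)|\le|\log M_1|+|Y|+\sum_iD_i^2.
\]
By \eqref{interp}, $|\log M_1|\lesssim\delta^{2/3}$. The theorem follows because $(1-f)_+\le\min(1,|\log f|)$.
\qed
\end{proof}

\end{document}
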